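\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\given}{\,|\,}
\numberwithin{equation}{section}

\title{\bf Conditional Independence Testing in Time Series:\\ A Sharp Dependence Threshold\\ without Mixing or Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of Granger non-causality built from products of regression residuals along one trajectory of length $K$. Shi and Shah (2026) prove a chi-squared null limit for such a statistic. Besides a product condition on the two regression errors, they require dependence that dies out within $O(\log K)$ lags, stable regression algorithms, and a convergent score variance. We compute the residuals from one-step-ahead forecasts and studentise with a clock read from the level crossings of the cumulative score. The resulting statistic has the same null limit, with a finite-sample error bound, and needs neither stability nor a convergent variance. Temporal dependence enters only through the predictability of the source residual, and no dependence condition remains once a lag of the source is adjusted for. When estimation effects are negligible and information accrues at a steady rate, no local power is lost. For every decay profile of the predictability we determine how accurate the forecasts must be, and we prove that no test can manage with less. For example, with root-mean-square errors uniformly of order $o(K^{-1/4})$ and bounded residuals, the memory may be as long as $K^{3/4}$.
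\end{abstract}

\noindent{\it Keywords:} Double Machine Learning; Generalised Covariance Measure; Granger Causality; Level Crossings; Long Memory; Minimax Testing.

\section{Introduction}

Many of the series whose causal links we would like to know are persistent. Inflation and river flows have long memory, and physiological signals switch between regimes that can last for much of a recording. A test of whether one such series drives another should keep its level under this kind of dependence.

Let $X_t$ be a source process, $Y_t$ a target, and $Z_t$ a vector of adjustment variables, and write $\bar X_t=(X_t,\dots,X_1)$, with $\bar Y_t$ and $\bar Z_t$ defined likewise. If the structural equation for $Y_{t+1}$ does not involve the source and there is no hidden confounding, then
\begin{equation}\label{eq:null}
H_0:\quad Y_{t+1}\indep\bar X_t\given\{\bar Y_t,\bar Z_t\},\qquad t=1,\dots,K.
\end{equation}
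This is the model-free form of the non-causality hypothesis of \citet{granger}.

For independent data, the generalised covariance measure (GCM) of \citet{shahpeters} tests conditional independence by averaging a product of two regression residuals. Its main requirement is that the two mean squared errors have product $o_p(K^{-1})$. \citet{shishah} extend it to \eqref{eq:null} as the generalised temporal covariance measure (GTCM). Their main result, Theorem~3.6, gives a $\chi^2$ null limit under the product condition and three further groups of assumptions. The residuals must be almost unpredictable from observations $O(\log K)$ steps away. The fitted regressions and weights must be stable under deletion of one or two blocks of data. Finally, the variance of the score must converge to a deterministic positive definite limit.

In this paper we remove the last two requirements and replace the first by a condition that we prove to be sharp. Fitting the regressions on past data only is a natural first step, and it turns one of the two cross terms in the score into a martingale. Two obstacles remain. The source residual is serially dependent, so the other cross term is not a martingale, and it may even diverge. Moreover, a studentised martingale need not be Gaussian when its variance is random. We handle both by cutting the series each time the cumulative score has moved a fixed small distance, and charging the squared moves against a fixed variance budget. We call the result the \emph{clocked GTCM}.

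Theorem~\ref{thm:null} bounds the distance between its null law and $\chi^2_d$ for every process and every forecasting method. In particular, if a lag of the source is included in $Z_t$, then the moment and prediction-error conditions of \citet{shishah} suffice on their own (Corollary~\ref{cor:null}). Theorem~\ref{thm:power} shows that in regular cases the test has the local power of the oracle GTCM.

Theorem~\ref{thm:threshold} identifies the cost of dependence. Suppose the squared forecast errors for target and source are at most $a_f$ and $a_g$, and that the bounded source residual can be predicted from source values at least $m$ steps old by at most $\vartheta(m)$. Put
\[
\rho_K=\sqrt{Ka_f}\,\Big\{\sqrt{a_g}+\frac1K\sum_{m=1}^{K-1}\vartheta(m)\Big\}.
\]
If $\rho_K\to0$, the clocked GTCM is uniformly valid and has oracle power against a family of independent alternatives at distance $K^{-1/2}$. If $\rho_K\to\infty$, no valid test has power above its level against them. For a memory of length $m$ the requirement is $m^2a_f=o(K)$. Making the cross term negligible, which is the usual route to validity, needs the stronger condition $ma_f\to0$.

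The procedure differs from that of \citet{shishah} in two ways. The fits are forecasts, so our accuracy conditions concern forecast errors where theirs concern in-sample errors. Also, any unspent budget is filled with independent noise, which can be avoided at an arbitrarily small cost in level. Remark~\ref{rem:needed} shows that their assumptions cannot simply be deleted for the original procedure. Our results are theoretical, and we report no numerical study.

\subsection{Related work}

Residual-based inference for dependent data has generally relied on decay of dependence. The dynamic GCM of \citet{wieck} covers nonstationary processes through functional dependence measures. \citet{hui} and \citet{xie} construct doubly robust tests for stationary mixing processes. These papers treat finite-lag nulls, and the last two have power against wider classes of alternatives than any fixed covariance measure. In debiased machine learning, reuse of the data is controlled by stability \citep{chen,cao} or by gaps between training and evaluation blocks \citep{semenova,yu}. Closest to our use of forecasts is \citet{quaini}, who treats chronological fits under stationarity and geometric $\beta$-mixing, with a condition of the form $ma_f\to0$ on the gap $m$. All these arguments show that the feasible score is close to an oracle score. Theorem~\ref{thm:null} also applies when it is not.

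Our construction draws on several existing ideas. Evaluation by successive forecasts goes back to \citet{dawid}, and \citet{waudby} use it in a sequential GCM for independent data. Predictable variance weights appear in \citet{luedtke}, \citet{hadad} and \citet{leiner}. Stopping at a fixed amount of information, or spending a fixed variance, is due to \citet{lai} and \citet{fisher}. Padding a martingale with independent increments is a standard proof device \citep{bolthausen}. \citet{jones} use level crossings to test for a continuous local martingale. Lemma~\ref{lem:step} is a pathwise form of Lindeberg's argument, in the spirit of \citet{bick} and \citet{shafer}. Our dependence coefficients are conditional versions of those of \citet{gordin} and \citet{mcleish}. Adjustment for further lags of the source is used by \citet{toda} and \citet{runge}. What we add is the use of a crossing clock to absorb a non-martingale estimation error of unbounded variance, and the matching lower bound.

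For independent data, \citet{bala} show that the product of the regression errors cannot be avoided with black-box learners. Our lower bound combines their type of random-sign perturbation with a rare-event construction in the tradition of \citet{bahadur}.

\subsection{Notation}

We observe $X_t$ for $t\le K$ and $(Y_t,Z_t)$ for $t\le K+1$. The law of the data may depend on $K$. Set
\[
\cH_t=\sigma(\bar Y_t,\bar Z_t),\qquad \cF_t=\cH_t\vee\sigma(\bar X_t),\qquad \cB_t=\cH_{t+1}\vee\sigma(\bar X_t),
\]
where $\bar X_t$ is empty for $t\le0$. Then $\cH_t\subseteq\cB_{t-1}\subseteq\cF_t\subseteq\cB_t$. Stopping times and predictability refer to $(\cB_t)_{t=0}^K$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\preceq$ for the positive semidefinite order.

\section{Method}

\subsection{Residual products from forecasts}

Fix a feature vector $\phi_t=\phi(\bar X_t)\in\R^d$, and define
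\[
f_t=\E[Y_{t+1}\given\cH_t],\quad g_t=\E[\phi_t\given\cH_t],\quad \varepsilon_t=Y_{t+1}-f_t,\quad \xi_t=\phi_t-g_t.
\]
Given estimates $\hat f_t,\hat g_t$ and scalar weights $\hat W_t$, put $\hat\xi_t=\phi_t-\hat g_t$ and
\[
R_t=\hat W_t(Y_{t+1}-\hat f_t)\hat\xi_t .
\]
The GTCM score is $T^{(K)}=K^{-1/2}\sum_tR_t$. Its statistic is $Q^{(K)}=T^{(K)\top}\hat\Sigma^{-1}T^{(K)}$, with $\hat\Sigma$ the sample covariance of the $R_t$.

We train $\hat f_t$, $\hat g_t$ and $\hat W_t$ only on regression rows $s<t$. The learning method and the refitting schedule are arbitrary. For instance, one may refit only at times $1,2,4,\dots$.

\subsection{The level-crossing clock}\label{sec:clock}

Choose an integer $n\ge1$ and $d\times d$ scale matrices $M_0,\dots,M_{K-1}$ of norm at most $L$. Our default is $M_0=LI$ and
\begin{equation}\label{eq:default}
M_t=\ell\Big(\frac1t\sum_{s\le t}R_sR_s^\top\Big),\qquad \ell(\lambda)=\min(L,\lambda^{-1/2}),
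\end{equation}
where $\ell$ acts on eigenvalues. Set $t_0=0$. While $t_{j-1}<K$, let $t_j$ be the first $t>t_{j-1}$ at which
\[
\Big\|K^{-1/2}M_{t_{j-1}}\sum_{s=t_{j-1}+1}^tR_s\Big\|\ge n^{-1/2},\quad\text{or}\quad t-t_{j-1}\ge K/n,\quad\text{or}\quad t=K.
\]
Let $D_j$ be the vector inside the norm at $t=t_j$.

Start with $S_0=0$ and budget $V_0=I$, and examine the blocks in order. If $D_jD_j^\top\preceq V_{j-1}$, accept block $j$ and set
\[
S_j=S_{j-1}+D_j,\qquad V_j=V_{j-1}-D_jD_j^\top.
\]
Otherwise refuse it and stop. Let $N$ be the number of blocks examined and $\nu\in\{N-1,N\}$ the number accepted. With $G\sim\mathcal N_d(0,I)$ independent of the data, the clocked GTCM is
\begin{equation}\label{eq:stat}
\tilde T=S_\nu+V_\nu^{1/2}G,\qquad \tilde Q=\|\tilde T\|^2,
\end{equation}
and we reject when $\tilde Q>\chi^2_{d,1-\alpha}$.

Three properties hold on every sample path:
\begin{equation}\label{eq:path}
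\sum_{j\le\nu}\|D_j\|^2\le d,\qquad \|D_j\|\le n^{-1/2}+LK^{-1/2}\|R_{t_j}\|,\qquad N\le3dn.
\end{equation}
The first follows from $V_\nu\succeq0$ and the second from the definition of $t_j$. For the third, at most $dn$ accepted blocks end by a crossing, at most $n$ blocks end by length, and any other examined block is the last one. Thus the blocks are few and their sums are small, however strongly the $R_t$ are correlated. Blocks of a fixed length cannot guarantee both.

\section{Theory}

Write $\Delta^f_t=f_t-\hat f_t$ and $\Delta^g_t=g_t-\hat g_t$. The analysis rests on the decomposition $K^{-1/2}R_t=z_t+v_t+b_t$, where
\begin{equation}\label{eq:decomp}
z_t=\frac{\hat W_t\varepsilon_t\hat\xi_t}{\sqrt K},\qquad v_t=\frac{\hat W_t\Delta^f_t\xi_t}{\sqrt K},\qquad b_t=\frac{\hat W_t\Delta^f_t\Delta^g_t}{\sqrt K}.
\end{equation}
Under the null $z_t$ is a martingale difference, and the product condition controls $b_t$. Temporal dependence matters only for $v_t$.

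\subsection{Forecasts and prediction errors}

\begin{assumption}[Forecasts]\label{ass:forecast}
The variables $\hat f_t$ and $\hat W_t$ are $\cH_t$-measurable, $\hat g_t$ is $\cB_{t-1}$-measurable, and $M_t$ is $\cB_t$-measurable. Moreover $0\le\hat W_t\le1$, $\|M_t\|\le L$, and $Y_{t+1},\phi_t,\hat f_t,\hat g_t$ are square integrable.
\end{assumption}

Apart from integrability, the analyst can enforce these conditions. Bounded weights can be rescaled to $[0,1]$, and an independent random seed can be treated as part of $Z_1$. Following \citet{shishah}, define
\[
A_f=\frac1K\sum_t|\Delta^f_t|^2,\quad A_g=\frac1K\sum_t\|\Delta^g_t\|^2,\quad
B_f=\frac1K\sum_t\|\Delta^f_t\xi_t\|^2,\quad B_g=\frac1K\sum_t\|\varepsilon_t\Delta^g_t\|^2 .
\]
We measure the largest single contribution by $J_K=\E J^*$, where
\[
J^*=K^{-1/2}\max_t\big(\|\varepsilon_t\hat\xi_t\|+\|\Delta_t^f\xi_t\|\big).
\]
For bounded data and forecasts, $J_K=O(K^{-1/2})$. More generally, suppose that for constants $c$ and $\delta\in(0,2]$,
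\begin{equation}\label{eq:moments}
\E[|\varepsilon_t|^{2+\delta}\given\cF_t]\le c,\qquad \E\|\xi_t\|^4\le c.
\end{equation}
Bounding maxima by sums of powers then gives
\begin{equation}\label{eq:J}
J_K\le O(K^{-\delta/(4+2\delta)})+(\E B_f)^{1/2}+(\E B_g)^{1/2}.
\end{equation}

\subsection{Temporal dependence}

With the supremum taken over stopping times, define
\[
\eta_K=\sup_\sigma\E\Big\|\E\Big[\sum_{s>\sigma}v_s\,\Big|\,\cB_\sigma\Big]\Big\|,\qquad
\bar\eta_K=\E\max_{0\le t\le K}\Big\|\sum_{s>t}v_s\Big\|.
\]
By Jensen's inequality $\eta_K\le\bar\eta_K$. The quantity $\bar\eta_K$ is the size of the cross term, while $\eta_K$ is only the part of it that can be foreseen at one moment. Size control will need only $\eta_K$ to be small.

To bound these quantities, let $\xi_{s|t}=\E[\xi_s\given\cH_s,\bar X_t]$, which is zero for $t\le0$. For $p,q\in[2,\infty]$ and $\gamma\in[0,1]$ put
\[
\theta(m)=\max_s\|\xi_{s|s-m}\|_q,\qquad \Theta_\gamma=K^{-\gamma}\sum_{m=1}^{K-1}m^{\gamma-1}\theta(m),\qquad e_p=\Big(\frac1K\sum_t\E|\Delta^f_t|^p\Big)^{1/p},
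\]
with $e_\infty=\max_t\|\Delta^f_t\|_\infty$. The profile $\theta$ is nonincreasing and vanishes for $m\ge K$. It places no restriction on the law of $(Y,Z)$.

\begin{proposition}[Bounds on the cross term]\label{prop:dep}
Suppose Assumption~\ref{ass:forecast} holds, and let $m\ge1$.
\begin{enumerate}
\item[(i)] If $Z_t$ contains $X_{t-m}$ for all $t>m$, then $\bar\eta_K\le4(m\E B_f)^{1/2}$.
\item[(ii)] For any $\sigma$-fields $\mathcal A_t$, let $\psi_t=\max_{s\le t-m}\|\E[\xi_t\given\cH_t,\phi_s,\mathcal A_t]\|$, with an empty maximum equal to zero, and let $\Psi^2=K\sum_t\E\psi_t^2$. Then
\[
\bar\eta_K^2\le2(2+\log_2K)^2\big\{m\E B_f+\Psi\,(\E A_f^2\,\E B_f^2)^{1/4}\big\}.
\]
\item[(iii)] With $\gamma=1-1/p-1/q$, we have $\eta_K\le4\sqrt K\,e_p\Theta_\gamma$. If $\gamma\ge1/2$, then also $\bar\eta_K\le8e_p\{\theta(0)+3\sqrt K\,\Theta_{1/2}\}$.
\end{enumerate}
\end{proposition}

The hypothesis of (i) can always be arranged, because appending $X_{t-m}$ to $Z_t$ preserves \eqref{eq:null}. One takes $m$ larger than the lags used in $\phi$. The source regression must then be learned on the enlarged history, and its residual may carry less signal. Part (ii) covers the processes of \citet{shishah}: their Assumption~3.2(iii) gives $\Psi\to0$ with $m=O(\log K)$, where $\mathcal A_t$ is the distant future of $(Y,Z)$. Part (iii) allows long memory.

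\subsection{Null distribution and size control}

\begin{theorem}[Null distribution of the clocked GTCM]\label{thm:null}
Suppose Assumption~\ref{ass:forecast} holds and $\E[\varepsilon_t\given\cF_t]=0$ for all $t$, as is the case under \eqref{eq:null}. There is an absolute constant $C$ such that, for all $K,d,n,L$ and $b\ge0$,
\begin{equation}\label{eq:main}
\begin{aligned}
\sup_x\big|\Pr(\tilde Q\le x)-\Pr(\chi^2_d\le x)\big|
\le{}& C\big\{d\,(n^{-1/2}+LJ_K+Ln\eta_K)+Lb\big\}^{1/4}\\
&+\Pr(KA_fA_g>b^2).
\end{aligned}
\end{equation}
In particular, let $d$ and $L$ be fixed and $n\to\infty$. If $J_K\to0$, $n\eta_K\to0$ and $A_fA_g=o_p(K^{-1})$, then $\tilde Q\xrightarrow{d}\chi_d^2$, and the rejection probability tends to $\alpha$.
\end{theorem}

The bound gives uniform size control over any class on which its right side vanishes uniformly, and it allows $d$ to grow. The variance of the score may be random in the limit, degenerate or divergent. The weights need not converge to anything. Combining the theorem with \eqref{eq:J} and Proposition~\ref{prop:dep} gives the direct comparison with Theorem~3.6 of \citet{shishah}.

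\begin{corollary}\label{cor:null}
Fix $d$ and $L$. Suppose that \eqref{eq:null}, Assumption~\ref{ass:forecast} and \eqref{eq:moments} hold, that $A_fA_g=o_p(K^{-1})$, and that $\E B_g\to0$. Then $\tilde Q\xrightarrow{d}\chi^2_d$ in each of the following cases.
\begin{enumerate}
\item[(i)] $Z_t$ contains $X_{t-m}$, $m\E B_f\to0$, and $n\to\infty$ with $n^2m\E B_f\to0$.
\item[(ii)] $\Psi=O(1)$ for some $m=O(\log K)$, $\E A_f^2=O(1)$, $\E B_f^2=O(K^{-a})$ for some $a>0$, and $n=\lceil\log K\rceil$.
\end{enumerate}
\end{corollary}

The moment and error conditions in case (i) are contained in their Assumption~3.1, with $m$ as the window length. Their Assumptions~3.2 (dependence and variance), 3.4 (stability) and B.2 (estimated weights) are not needed, beyond boundedness of the weights. Appendix~\ref{app:example} verifies case (i) for a nonparametric class with unrestricted dependence.

\begin{remark}[The original procedure needs its assumptions]\label{rem:needed}
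Take $\phi_t=X_t$ and $\hat W_t=1$. Let $X$ and $Y$ be independent standard Gaussian white noises, and let $\hat f_t=0$ and $\hat g_t=K^{-1/2}Y_{t+1}$. A full-trajectory fit can use $Y_{t+1}$, since it is a predictor in the next row. Then $A_f=0$ and $A_g=O_p(K^{-1})$, yet $T^{(K)}\xrightarrow{d}\mathcal N(-1,1)$.

Next let $Y_t$ and $U_t$ be independent fair signs, and put $X_t=U_t\one\{t\le\sigma\}$, where $\sigma$ is the first $t$ with $(\sum_{s\le t}U_sY_{s+1})^2>t\chi^2_{1,1-\alpha}$. The null holds with $f_t=g_t=0$, and $\sigma<\infty$ by the law of the iterated logarithm. Even with exact regressions, $Q^{(K)}$ rejects whenever $K>\sigma$, so its size tends to one. Theorem~\ref{thm:null} applies to this process with $\eta_K=0$.
\end{remark}

\subsection{Local alternatives and asymptotic power}

We use the local alternatives of \citet{shishah}: for a fixed $\tau\in\R^d$,
\begin{equation}\label{eq:local}
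\varepsilon_t=K^{-1/2}\xi_t^\top\tau+\zeta_t,\qquad\E[\zeta_t\given\cF_t]=0.
\end{equation}
For $\cH_t$-measurable target weights $W_t\in[0,1]$, put $A_W=K^{-1}\sum_t(\hat W_t-W_t)^2$ and $B_W=K^{-1}\sum_t\|(\hat W_t-W_t)\zeta_t\xi_t\|^2$. Write $\bar M_s=M_{t_{j-1}}$ for $t_{j-1}<s\le t_j$.

\begin{theorem}[Local power]\label{thm:power}
Fix $d$ and $L$, and let \eqref{eq:local} and Assumption~\ref{ass:forecast} hold. With $\zeta_t$ replacing $\varepsilon_t$ in \eqref{eq:moments} and in $B_g$, suppose that \eqref{eq:moments} holds and
\[
A_g+A_W+KA_fA_g=o_p(1),\quad\E[B_f+B_g+B_W]\to0,\quad n\to\infty,\quad n\bar\eta_K\to0.
\]
\begin{enumerate}
\item[(i)] We have
\[
\tilde T-\frac1K\sum_{s\le t_N}\bar M_sW_s\xi_s\xi_s^\top\tau\xrightarrow{d}\mathcal N_d(0,I).
\]
Also $\limsup_K\Pr(t_N\le uK)\le C'u$ for $u\in(0,1)$, where $C'$ depends only on $L,c,\delta$.
\item[(ii)] Suppose in addition that $M_t$ is given by \eqref{eq:default} and that, for constant matrices $\Sigma\succeq L^{-2}I$ and $\Gamma$ and every $u\in(0,1]$,
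\begin{equation}\label{eq:steady}
\frac1K\sum_{s\le uK}W_s^2\zeta_s^2\xi_s\xi_s^\top\xrightarrow{p}u\Sigma,\qquad\frac1K\sum_{s\le K}W_s\xi_s\xi_s^\top\xrightarrow{p}\Gamma.
\end{equation}
Then $t_N/K\xrightarrow{p}1$, $V_\nu\xrightarrow{p}0$, and
\[
\tilde Q=Q^{(K)}+o_p(1)\xrightarrow{d}\chi^2_d(\tau^\top\Gamma^\top\Sigma^{-1}\Gamma\tau).
\]
\end{enumerate}
\end{theorem}

By (i), signal accumulates over a non-vanishing share of the series even when the variance does not settle. In (ii) the added noise disappears, and the noncentrality equals that in Theorem~3.7 of \citet{shishah}. For a fixed process, the first limit in \eqref{eq:steady} at $u=1$ implies it for all $u$. For a triangular array it is an additional requirement. Taking $\tau=0$ shows that, in this regular case, $Q^{(K)}$ itself needs no stability when it is computed from forecasts.

\begin{remark}[A non-randomised test]
Fix $\kappa\in(0,1)$, and reject when the probability of $\tilde Q>\chi^2_{d,1-\alpha(1-\kappa)}$ given the data is at least $1-\kappa$. This is stochastic curtailment \citep{lan}. By Theorem~\ref{thm:null} and Markov's inequality, its limiting size is at most $\alpha$. Under Theorem~\ref{thm:power}(ii), its limiting power is the oracle power at level $\alpha(1-\kappa)$.
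\end{remark}

\subsection{The dependence threshold}

Let $d=1$ and $\phi_t=X_t$, and fix $q\in(2,\infty]$. Take $a_f,a_g\in[0,1]$ and any profile $1\ge\vartheta(1)\ge\dots\ge\vartheta(K-1)\ge0$. These may all depend on $K$. Let $\mathcal P_K$ consist of all laws satisfying \eqref{eq:null}, paired with forecasts as in Assumption~\ref{ass:forecast}, for which
\[
|\varepsilon_t|\le2,\quad\|\xi_t\|_q\le3,\quad|\Delta^f_t|^2\le a_f,\quad|\Delta^g_t|^2\le a_g,\quad\theta(m)\le\vartheta(m)\ \ (1\le m<K).
\]
Define
\begin{equation}\label{eq:rho}
\rho_K=\sqrt{Ka_f}\,\Big\{\sqrt{a_g}+\frac1K\sum_{m=1}^{K-1}\Big(\frac Km\Big)^{1/q}\vartheta(m)\Big\}.
\end{equation}
For $|\tau|\le\sqrt K$, let $P_\tau$ be the alternative under which the pairs $(X_t,Y_{t+1})$ are i.i.d., each consisting of two fair signs with correlation $\tau/\sqrt K$. The $Z_t$ are i.i.d.\ uniform on $[0,1]$ and independent of these pairs, and the forecasts $\hat f_t=\hat g_t=0$ are exact. A test is any $[0,1]$-valued measurable function of the data and the forecasts.

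\begin{theorem}[Sharp threshold]\label{thm:threshold}\leavevmode
\begin{enumerate}
\item[(i)] Suppose $\rho_K\to0$. Use $\hat W_t=1$, \eqref{eq:default} with $L=1$, and $n\to\infty$ with $n\rho_K\to0$. The rejection probability of the clocked GTCM tends to $\alpha$ uniformly over $\mathcal P_K$. Under $P_\tau$ with $\tau$ fixed, it tends to $\Pr\{\chi_1^2(\tau^2)>\chi^2_{1,1-\alpha}\}$.
\item[(ii)] For every $K$, every test $\varphi$ and $0<|\tau|<\rho_K/16$,
\[
\E_{P_\tau}\varphi\le\frac{\sup_{P\in\mathcal P_K}\E_P\varphi}{1-16|\tau|/\rho_K}.
\]
This remains true when the supremum is restricted to strictly stationary laws.
\item[(iii)] Suppose $\rho_K\to\infty$ and $|\tau_K|/\rho_K\to\infty$, with $|\tau_K|\le\sqrt K$. For suitable $M_t$ and $n$, the rejection probability of the clocked GTCM tends to $\alpha$ uniformly over $\mathcal P_K$, and to one under $P_{\tau_K}$.
\end{enumerate}
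\end{theorem}

Thus dependence acts like an additional error in the source regression, of size equal to a weighted average of $\vartheta$. Two cases illustrate the threshold. In both, assume $Ka_fa_g\to0$.

\medskip\noindent\emph{Long memory.} If $\vartheta(m)=m^{-\beta}$ with $0<\beta<1/2$, the condition is $a_f=o(K^{2\beta-1})$. The usual rate $a_f=o(K^{-1/2})$ therefore suffices for $\beta\ge1/4$. Proposition~\ref{prop:dep}(iii) gives $\bar\eta_K\to0$ under the same condition, so Theorem~\ref{thm:power} also covers alternatives with this much memory.

\medskip\noindent\emph{Memory of length $m$.} If $q=\infty$ and $\vartheta(k)=\one\{k<m\}$, the condition is $m^2a_f=o(K)$. For $a_f=K^{-1/2}$ this is $m=o(K^{3/4})$. The range includes laws under which the cross term diverges. If $X$ consists of independent fair signs, each held for $m$ steps, independently of $(Y,Z)$, and $\Delta_t^f=\sqrt{a_f}$, then $\sum_tv_t$ has variance of order $ma_f$. The test keeps its level when $ma_f\to\infty$, although we do not claim root-$K$ power against alternatives that are themselves this persistent.

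\section*{Supplementary material}

Appendices~\ref{app:null}, \ref{app:power} and~\ref{app:threshold} prove the three theorems. Appendix~\ref{app:dep} proves Proposition~\ref{prop:dep}, and Appendix~\ref{app:example} gives an example for the prediction-error conditions.

\appendix

\section{Proof of Theorem~\ref{thm:null}}\label{app:null}

\subsection{A pathwise expansion}

Call $h:\R^d\to\R$ \emph{admissible} if it has bounded continuous derivatives up to order three, and its first and third derivatives along every unit direction are bounded by one. For $V\succeq0$ let $F(x,V)=\E h(x+V^{1/2}G)$. Then $F(\cdot,V)$ is admissible too.

\begin{lemma}\label{lem:step}
If $DD^\top\preceq V$, then
\[
|F(x+D,V-DD^\top)-F(x,V)-\nabla_xF(x,V)^\top D|\le\|D\|^3.
\]
\end{lemma}

\begin{proof}
Let $k(s)=F(x+sD,V-DD^\top)$, so that $|k'''|\le\|D\|^3$, and let $G_0\sim\mathcal N(0,1)$. Since covariances of independent Gaussian vectors add, $F(x,V)=\E k(G_0)$ and $\nabla_xF(x,V)^\top D=\E k'(G_0)$. The expression $k(1)-\E k(G_0)-\E k'(G_0)$ vanishes for quadratic $k$. Taylor expansion at zero therefore bounds it by $(\frac16+\frac16\E|G_0|^3+\frac12)\|D\|^3\le\|D\|^3$.
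\end{proof}

\subsection{Smooth test functions}

The vector $b_t$ in \eqref{eq:decomp} is $\cB_{t-1}$-measurable. Hence
\[
\sigma=\max\Big\{0\le t\le K:\sum_{s\le t}\|b_s\|\le b\Big\}
\]
is a stopping time. Run the procedure of Section~\ref{sec:clock} on $R_t\one\{t\le\sigma\}$, with the same $M_t$ and $G$, and call the result $T'$. By Cauchy--Schwarz, $\sum_t\|b_t\|\le(KA_fA_g)^{1/2}$, so
\begin{equation}\label{eq:localise}
\Pr(T'\ne\tilde T)\le\Pr(KA_fA_g>b^2).
\end{equation}
In the rest of this appendix, all block quantities refer to the modified run. Let $\omega$ be the quantity in braces in \eqref{eq:main}.

\begin{lemma}\label{lem:smooth}
For admissible $h$, $|\E h(T')-\E h(G)|\le6\omega$.
\end{lemma}

\begin{proof}
We have $\E h(T')-\E h(G)=\E\{F(S_\nu,V_\nu)-F(S_0,V_0)\}$. Telescope over the accepted blocks using Lemma~\ref{lem:step}, and add the linear term of the refused block if there is one. This gives
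\[
\Big|F(S_\nu,V_\nu)-F(S_0,V_0)-\sum_{j\le N}\nabla_xF(S_{j-1},V_{j-1})^\top D_j\Big|\le\sum_{j\le\nu}\|D_j\|^3+\|D_N\|.
\]
By \eqref{eq:path}, $\|D_j\|\le n^{-1/2}+LJ^*+L\|b_{t_j}\|\one\{t_j\le\sigma\}$. Accepted blocks satisfy $\|D_j\|\le1$ and $\sum_j\|D_j\|^2\le d$. The right side therefore has expectation at most
\begin{equation}\label{eq:cubic}
(d+1)(n^{-1/2}+LJ_K)+2Lb.
\end{equation}

It remains to bound the mean of the linear term. Put $H_j=M_{t_{j-1}}^\top\nabla_xF(S_{j-1},V_{j-1})$ for $j\le N$ and $H_j=0$ otherwise, and set $t_j=K$ after the last block. Each $t_j$ is a stopping time. Whether block $j$ is examined is known at time $t_{j-1}$, so $H_j$ is $\cB_{t_{j-1}}$-measurable. Also $\|H_j\|\le L$. The linear term equals
\[
\sum_{j=1}^{3dn}H_j^\top\sum_{t_{j-1}<s\le t_j\wedge\sigma}(z_s+b_s+v_s).
\]
The coefficient of $z_s$ is bounded and $\cB_{s-1}$-measurable, and $\E[z_s\given\cF_s]=0$. So the $z_s$ contribute zero in expectation. The $b_s$ contribute at most $Lb$.

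For the $v_s$, let $\Lambda_t=\E[\sum_{s>t}v_s\given\cB_t]$, and let $t_j'=\max(t_{j-1},t_j\wedge\sigma)$, which is a stopping time. Conditioning the two tail sums at $t_{j-1}$ and at $t_j'$ gives
\[
\E\Big[H_j^\top\sum_{t_{j-1}<s\le t'_j}v_s\Big]=\E\big[H_j^\top(\Lambda_{t_{j-1}}-\Lambda_{t'_j})\big].
\]
This is at most $2L\eta_K$ in absolute value. The mean of the linear term is thus at most $Lb+6dLn\eta_K$ in absolute value. Adding \eqref{eq:cubic} proves the lemma.
\end{proof}

\subsection{From smooth functions to balls}

Fix a smooth $\chi:\R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. For $r\in\R$ and $\epsilon\in(0,1]$, let $h(x)=\chi\{(1+\|x/\epsilon\|^2)^{1/2}-r/\epsilon\}$. Then
\[
\one\{\|x\|\le r-\epsilon\}\le h(x)\le\one\{\|x\|\le r+\epsilon\}.
\]
On any line, $(1+\|y\|^2)^{1/2}$ has the form $(a^2+s^2)^{1/2}$ with $a\ge1$. The first three derivatives of this function are bounded by absolute constants. Hence $\epsilon^3h/C_1$ is admissible for an absolute constant $C_1$.

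The density of $\|G\|$ is bounded uniformly in $d$. Lemma~\ref{lem:smooth} therefore gives
\[
\sup_r|\Pr(\|T'\|\le r)-\Pr(\|G\|\le r)|\le C_2(\epsilon+\omega\epsilon^{-3}).
\]
If $\omega\le1$, take $\epsilon=\omega^{1/4}$ and use \eqref{eq:localise} to obtain \eqref{eq:main}. If $\omega>1$ the bound is trivial. For the last assertion of the theorem, let $K\to\infty$ and then $b\downarrow0$.\qed

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

We use the following martingale central limit theorem \citep[Theorem~3.2 and the subsequent remarks, with the Cram\'er--Wold device]{hall}. If a martingale difference array $y_i\in\R^d$ satisfies $\E\max_i\|y_i\|^2\to0$ and $\sum_iy_iy_i^\top\xrightarrow{p}\Omega$ for a constant $\Omega$, then $\sum_iy_i\xrightarrow{d}\mathcal N_d(0,\Omega)$.

\subsection{Decomposition}

In this appendix define $z_s$ with $\zeta_s$ in place of $\varepsilon_s$, and let $z^\circ_s=K^{-1/2}W_s\zeta_s\xi_s$. Both are martingale differences. We have $K^{-1/2}R_s=z_s+v_s+c_s+r_s$, where
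\[
c_s=K^{-1}W_s\xi_s\xi_s^\top\tau,\qquad r_s=b_s+K^{-1}(\hat W_s\hat\xi_s-W_s\xi_s)\xi_s^\top\tau.
\]
The moment conditions give, uniformly in $s$,
\begin{equation}\label{eq:ui}
\E\|\sqrt Kz_s^\circ\|^{2+\delta}=O(1),\qquad\E\|Kc_s\|^2=O(1).
\end{equation}
Since $\hat W_s\hat\xi_s-W_s\xi_s=(\hat W_s-W_s)\xi_s+\hat W_s\Delta_s^g$,
\begin{equation}\label{eq:rem}
\begin{aligned}
\sum_s\E\|z_s-z_s^\circ\|^2&\le2\E[B_W+B_g]\to0,\\
\sum_s\|r_s\|&\le(KA_fA_g)^{1/2}+O_p(1)(A_W^{1/2}+A_g^{1/2})=o_p(1).
\end{aligned}
\end{equation}
The matrices $\bar M_s$ are predictable. So $w_s=\bar M_sz_s$ is a martingale difference, with $\sum_s\E\|w_s\|^2=O(1)$ and $\E\max_s\|w_s\|^2\to0$.

\subsection{Proof of part (i)}

Let $v^*=\max_t\|\sum_{s>t}v_s\|$, so that $nv^*=o_p(1)$. For an interval $\mathcal I$ inside a block, put $e(\mathcal I)=\sum_{s\in\mathcal I}\bar M_s(v_s+c_s+r_s)$. The matrix $\bar M_s$ is constant on $\mathcal I$, and $|\mathcal I|\le K/n+1$. Therefore
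\[
\max_{\mathcal I}\|e(\mathcal I)\|\le2Lv^*+L\Big\{(K/n+1)\sum_s\|c_s\|^2\Big\}^{1/2}+L\sum_s\|r_s\|=o_p(1).
\]
With \eqref{eq:path}, this gives $\max_j\|D_j\|=o_p(1)$.

Let $\bar D_j$ be the sum of the $w_s$ over block $j$. As $N\le3dn$,
\[
\sum_{j\le N}\|D_j-\bar D_j\|\le6dLnv^*+L\sum_s(\|c_s\|+\|r_s\|)=O_p(1).
\]
The last two displays imply $\sum_{j\le N}\|D_j-\bar D_j\|^2=o_p(1)$. Since $\sum_{j\le N}\|D_j\|^2\le d+o_p(1)$, Cauchy--Schwarz shows that $\sum_{j\le N}D_jD_j^\top$ differs by $o_p(1)$ from
\[
\sum_{j\le N}\bar D_j\bar D_j^\top=\sum_{s\le t_N}w_sw_s^\top+\sum_{s\le t_N}(P_sw_s^\top+w_sP_s^\top).
\]
Here $P_s$ is the sum of those $w_i$ that precede $s$ in its block. It is predictable, and $\max_s\|P_s\|\le n^{-1/2}+\max_{\mathcal I}\|e(\mathcal I)\|=o_p(1)$.

The event $\{s\le t_N\}$ belongs to $\cB_{s-1}$. For fixed $\epsilon>0$, the martingale $\sum_sP_sw_s^\top\one\{s\le t_N,\|P_s\|\le\epsilon\}$ has second moment $O(\epsilon^2)$, and it equals $\sum_{s\le t_N}P_sw_s^\top$ with probability tending to one. That sum is therefore $o_p(1)$. We conclude that
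\begin{align}
V_\nu&=I-\sum_{j\le N}D_jD_j^\top+o_p(1)=I-\sum_{s\le t_N}w_sw_s^\top+o_p(1),\label{eq:V}\\
\tilde T&=\sum_{s\le t_N}w_s+V_\nu^{1/2}G+\sum_{s\le t_N}\bar M_sc_s+o_p(1).\label{eq:T}
\end{align}

Write $G=K^{-1/2}\sum_{i\le K}G_i$ with independent standard Gaussian vectors $G_i$. Consider the array consisting of the $w_s\one\{s\le t_N\}$ followed by the $K^{-1/2}V_\nu^{1/2}G_i$. By \eqref{eq:V} it satisfies the central limit theorem with $\Omega=I$. With \eqref{eq:T}, this proves the first claim.

If $t_N<K$, then block $N$ was refused, so $\lambda_{\max}(\sum_{j\le N}D_jD_j^\top)>1$. Hence
\begin{equation}\label{eq:exhaust}
\lambda_{\max}\Big(\sum_{s\le t_N}w_sw_s^\top\Big)\ge1-o_p(1)\quad\text{on }\{t_N<K\}.
\end{equation}
By Markov's inequality, $\Pr(t_N\le uK)\le2\sum_{s\le uK}\E\|w_s\|^2+o(1)\le C'u+o(1)$.

\subsection{Proof of part (ii)}

By monotonicity of the associated quadratic forms, the first limit in \eqref{eq:steady} is uniform in $u\in[0,1]$. From \eqref{eq:ui}, \eqref{eq:rem} and $\sum_s\|v_s\|^2\le B_f$, we get $\sum_s\|K^{-1/2}R_s-z_s^\circ\|^2=o_p(1)$. Therefore
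\begin{equation}\label{eq:cov}
\max_t\Big\|\frac1K\sum_{s\le t}R_sR_s^\top-\frac tK\Sigma\Big\|=o_p(1).
\end{equation}
Since $\ell$ is continuous and $\ell(\Sigma)=\Sigma^{-1/2}$, we have $\max_{t\ge uK}\|M_t-\Sigma^{-1/2}\|=o_p(1)$ for each $u>0$. Blocks have length at most $K/n+1$, so $K^{-1}\sum_s\|\bar M_s-\Sigma^{-1/2}\|=o_p(1)$.

If uniformly bounded matrices $E_s$ satisfy $K^{-1}\sum_s\|E_s\|=o_p(1)$, then H\"older's inequality and \eqref{eq:ui} give
\begin{equation}\label{eq:holder}
\sum_s\E\|E_sz_s^\circ\|^2\to0,\qquad\sum_s\E\|E_sc_s\|\to0.
\end{equation}
Take $E_s=\bar M_s-\Sigma^{-1/2}$. With \eqref{eq:rem}, this yields $\sum_{s\le t_N}w_sw_s^\top=(t_N/K)I+o_p(1)$. Then \eqref{eq:exhaust} gives $t_N/K\xrightarrow{p}1$, and \eqref{eq:V} gives $V_\nu\xrightarrow{p}0$.

We may now apply \eqref{eq:holder} to the predictable matrices $E_s=\bar M_s\one\{s\le t_N\}-\Sigma^{-1/2}$. By orthogonality of martingale differences, \eqref{eq:T} becomes
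\[
\tilde T=\Sigma^{-1/2}\Big(\sum_sz_s^\circ+\Gamma\tau\Big)+o_p(1)=\Sigma^{-1/2}T^{(K)}+o_p(1).
\]
Finally, $\sum_sz_s^\circ\xrightarrow{d}\mathcal N_d(0,\Sigma)$, and $\hat\Sigma\xrightarrow{p}\Sigma$ by \eqref{eq:cov} and $T^{(K)}=O_p(1)$.\qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Let $\gamma=1-1/q\in(1/2,1]$ and $\Theta=K^{-\gamma}\sum_{m<K}m^{\gamma-1}\vartheta(m)$. Then $\rho_K=\sqrt{Ka_f}(\sqrt{a_g}+\Theta)$.

\subsection{Upper bounds}

Throughout $\mathcal P_K$ we have $J_K\le11K^{1/q-1/2}$ and $KA_fA_g\le\rho_K^2$. Proposition~\ref{prop:dep}(iii) with $p=\infty$ gives $\eta_K\le4\rho_K$. By Theorem~\ref{thm:null} with $b=\rho_K$, the null rejection probability tends to $\alpha$ uniformly whenever $L\le1$, $n\to\infty$ and $nL\rho_K\to0$. This proves the size claim in (i). The power claim is Theorem~\ref{thm:power}(ii) with $\Sigma=\Gamma=1$, all estimation errors being zero.

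For (iii), take $\hat W_t=1$, $M_t=L=(\rho_K|\tau_K|)^{-1/2}$, and $n\to\infty$ with $nL\rho_K\to0$. The size claim follows as before. Note that $nL\to0$ and $L|\tau_K|\to\infty$.

Under $P_{\tau_K}$ the $R_t$ are independent signs with mean $\tau_K/\sqrt K$. Doob's inequality gives $D_j=L\tau_K(t_j-t_{j-1})/K+O_p(L)$, uniformly in $j$. Since $N\le3n$, both $|\sum_{j\le N}D_j|$ and $\sum_{j\le N}|D_j|$ equal $L|\tau_K|t_N/K+o_p(1)$. If $t_N=K$, this is $L|\tau_K|+o_p(1)$. Otherwise $\sum_{j\le N}D_j^2>1$, so $\sum_{j\le N}|D_j|\ge(n^{-1/2}+LK^{-1/2})^{-1}$ by \eqref{eq:path}. Both bounds diverge, and $\tilde T=\sum_{j\le N}D_j+O_p(1)$. Hence the power tends to one.

\subsection{Lower bound}

We build a null law under which rare shocks offset a small persistent drift in the source residual. When no shock occurs, the data look like a sample from $P_\tau$.

Put $\kappa=8|\tau|/\rho_K<1/2$, $\pi=\kappa/K$ and $\vartheta(K)=0$. Let shocks occur independently at each integer time with probability $\pi$, and let $I_{t,k}$ indicate that one occurs in $[t-k,t]$. For $k<K$,
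\[
\pi(k+1)/2\le\E I_{t,k}\le\pi(k+1).
\]
Define
\[
C_t=\frac12\sum_{k=1}^{K-1}\{\vartheta(k)-\vartheta(k+1)\}\,\{\pi(k+1)\}^{-1/q}I_{t,k}.
\]
By Minkowski's inequality, the sum of the terms with $k\ge m$ has $L^q$ norm at most $\vartheta(m)/2$. In particular, $\E C_t\le\|C_t\|_q\le1/2$. The terms with $k<m$ are independent of the shocks up to time $t-m$. Consequently,
\begin{equation}\label{eq:shock}
\big\|\E[C_t\given\text{shocks up to }t-m]-\E C_t\big\|_q\le\vartheta(m).
\end{equation}
Summation by parts and the inequality $m^\gamma-(m-1)^\gamma\ge\gamma m^{\gamma-1}$ give
\[
\E C_t\ge\frac{\pi^\gamma}4\sum_{k=1}^{K-1}\{\vartheta(k)-\vartheta(k+1)\}k^\gamma\ge\frac{\gamma\kappa^\gamma}4\Theta\ge\frac{\kappa\Theta}8.
\]
Set $\mu=\sqrt{a_g}/2+\E C_t\le1$. Then $\mu\ge\kappa(\sqrt{a_g}+\Theta)/8=|\tau|/\sqrt{Ka_f}$. Hence $\mu'=\tau/(\mu\sqrt K)$ satisfies $|\mu'|\le\sqrt{a_f}$.

Let $U_t$ and $U_t'$ be i.i.d.\ sequences of signs with means $\mu$ and $\mu'$, and let $Z_t$ be i.i.d.\ uniform on $[0,1]$. Take these three sequences and the shocks to be mutually independent. For a measurable $a:[0,1]\to\{-1,1\}$, let $P^a$ be the stationary law given by
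\[
X_t=a(Z_t)(U_t-C_t),\qquad Y_{t+1}=a(Z_t)U_t',\qquad\hat f_t=\hat g_t=0.
\]
The null holds because $U_t'$ is independent of $\cF_t$. Since $(U,C)$ is independent of $(Y,Z)$,
\[
f_t=\mu'a(Z_t),\qquad g_t=\tfrac12\sqrt{a_g}\,a(Z_t),\qquad\xi_t=a(Z_t)\{(U_t-\mu)-(C_t-\E C_t)\}.
\]
The bounds on the forecast errors and residuals follow. Now condition $\xi_t$ on all of $(Y,Z)$, together with $U$ and the shocks up to time $t-m$. This $\sigma$-field contains $\cH_t\vee\sigma(\bar X_{t-m})$, so \eqref{eq:shock} and Jensen's inequality give $\theta(m)\le\vartheta(m)$. Thus $P^a\in\mathcal P_K$.

Draw $a$ at random, with independent fair signs on $r$ equal cells of $[0,1]$. With probability at least $1-2\kappa$ there is no shock in $[2-K,K]$, and then $C_1=\dots=C_K=0$. Independently, $Z_0,\dots,Z_K$ lie in distinct cells except with probability $(K+1)^2/r$ at most.

On these two events, and given $Z$, the $a(Z_t)$ are independent fair signs. The pairs $(X_t,Y_{t+1})=a(Z_t)(U_t,U'_t)$, $1\le t\le K$, are then independent, with fair marginals and correlation $\mu\mu'=\tau/\sqrt K$. Also $Y_1$ is an independent fair sign. This is their conditional law under $P_\tau$, and the forecasts agree as well. Therefore
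\[
\sup_a\E_{P^a}\varphi\ge(1-2\kappa)\{\E_{P_\tau}\varphi-(K+1)^2/r\}.
\]
Letting $r\to\infty$ proves (ii).\qed

\section{Proof of Proposition~\ref{prop:dep}}\label{app:dep}

The following residue-class argument is standard; see also \citet{quaini}.

\begin{lemma}\label{lem:residue}
If $y_s$ is $\cB_s$-measurable and $\E[y_s\given\cB_{s-m}]=0$ for $s>m$, then
\[
\E\max_t\Big\|\sum_{s>t}y_s\Big\|\le4\Big(m\sum_s\E\|y_s\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The partial sums within each residue class modulo $m$ form a martingale. A tail sum is a difference of two partial sums. Apply Doob's $L^2$ inequality in each class, and Cauchy--Schwarz across the classes.
\end{proof}

\noindent\emph{Part (i).} Here $\cB_{s-m}\subseteq\cH_s$ and $\E[v_s\given\cH_s]=0$. Apply the lemma, using $\sum_s\|v_s\|^2\le B_f$.

\medskip\noindent\emph{Part (ii).} Form dyadic intervals by counting backwards from $K$. There are at most $2+\log_2K$ levels, and each interval $(t,K]$ is a disjoint union of at most one dyadic interval from each level. Cauchy--Schwarz gives the Rademacher--Menshov bound
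\[
\bar\eta_K^2\le(2+\log_2K)^2\sum_{s,t}|\E v_s^\top v_t|.
\]
Pairs with $|s-t|<m$ contribute at most $2m\E B_f$ to the sum. For $s\le t-m$, both $v_s$ and $\hat W_t\Delta_t^f$ are measurable with respect to $\cH_t\vee\sigma(\phi_s)$. So $|\E v_s^\top v_t|\le K^{-1}\E[\|\Delta^f_s\xi_s\|\,|\Delta^f_t|\psi_t]$. By Cauchy--Schwarz in $s$ and in $t$, the separated pairs contribute at most
\[
2\,\E\Big[B_f^{1/2}A_f^{1/2}\Big(K\sum_t\psi_t^2\Big)^{1/2}\Big]\le2\Psi(\E A_f^2\,\E B_f^2)^{1/4}.
\]

\noindent\emph{Part (iii).} For $t<s$ we have $\cB_t\subseteq\cH_s\vee\sigma(\bar X_t)$, and so $\E[v_s\given\cB_t]=K^{-1/2}\E[\hat W_s\Delta_s^f\xi_{s|t}\given\cB_t]$. Splitting over the events $\{\sigma=t\}\in\cB_t$ and using Jensen's inequality gives
\begin{equation}\label{eq:eta}
\eta_K\le K^{-1/2}\,\E\max_t\sum_{s>t}|\Delta^f_s|\,\|\xi_{s|t}\|.
\end{equation}
For fixed $s$, $\xi_{s|t}$ is a martingale in $t$. By Doob's inequality, $\xi^*_{s,k}=\max_{t\le s-2^k}\|\xi_{s|t}\|$ has $L^q$ norm at most $2\theta(2^k)$. H\"older's inequality gives, for every $t$,
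\[
\sum_{s:\,2^k\le s-t<2^{k+1}}|\Delta^f_s|\,\|\xi_{s|t}\|\le2^{k\gamma}\Big(\sum_{s\le K}|\Delta_s^f|^p\Big)^{1/p}\Big(\sum_{s\le K}(\xi^*_{s,k})^q\Big)^{1/q},
\]
with maxima for infinite exponents. The right side does not depend on $t$, and its mean is at most $2\cdot2^{k\gamma}K^{1-\gamma}e_p\theta(2^k)$. Since $\theta$ is nonincreasing, grouping the integers $m\in(2^{k-1},2^k]$ shows that, for any $\gamma\in[0,1]$,
\begin{equation}\label{eq:dyadic}
\sum_{k\ge0}2^{k\gamma}\theta(2^k)\le2K^\gamma\Theta_\gamma.
\end{equation}
Summing over $k$ in \eqref{eq:eta} proves the first bound.

For the second bound, write
\[
\xi_s=(\xi_s-\xi_{s|s-1})+\sum_{k\ge0}(\xi_{s|s-2^k}-\xi_{s|s-2^{k+1}}).
\]
After multiplication by $K^{-1/2}\hat W_s\Delta^f_s$, the first piece satisfies Lemma~\ref{lem:residue} with $m=1$, and the $k$th satisfies it with $m=2^{k+1}$. Because $1/p+1/q\le1/2$, their summed second moments are at most $4e_p^2\theta(0)^2$ and $4e_p^2\theta(2^k)^2$. Hence
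\[
\bar\eta_K\le8e_p\Big\{\theta(0)+\sum_{k\ge0}2^{(k+1)/2}\theta(2^k)\Big\},
\]
and \eqref{eq:dyadic} with exponent $1/2$ finishes the proof.\qed

\section{An example for the prediction-error conditions}\label{app:example}

Accurate forecasts need not rely on mixing. The following argument is a standard use of aggregation over a net \citep{yang}, with the interleaving of \citet{weinberger}.

\begin{proposition}
Let $d=1$ and $|Y_t|,|\phi_t|\le1$, and let $Z_t$ contain $X_{t-m}$ for a fixed $m$. Let $U_t\in[0,1]^k$ be a known $\cH_t$-measurable summary, which may include $t/K$. Suppose $f_t=f(U_t)$ and $g_t=g(U_t)$, where $f$ and $g$ lie in given H\"older balls of $[-1,1]$-valued functions with smoothness $s_f$ and $s_g$, and $4s_fs_g>k^2$. Then, for fixed $L$, there are forecasts, a choice of $n$ and a constant $a>0$ such that the left side of \eqref{eq:main} is $O(K^{-a})$, uniformly over all such processes satisfying \eqref{eq:null}.
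\end{proposition}

\begin{proof}
A H\"older ball of smoothness $s$ has a supremum-norm $\epsilon$-net $\mathcal E$ with $\log|\mathcal E|=O(\epsilon^{-k/s})$ \citep{kt}. For outcomes and predictions in $[-1,1]$, the exponentially weighted average with rate $1/8$ has cumulative squared loss at most $8\log|\mathcal E|$ above that of the best element of $\mathcal E$, on every sequence \citep[Section~3.3]{cbl}.

Use this forecaster for $\hat f_t$. For $\hat g_t$, run a separate copy on each residue class modulo $m$. Both forecasts are then $\cH_t$-measurable. The expected squared loss of an $\cH_t$-measurable forecast exceeds that of the conditional mean by its mean squared error. Hence $\E A_g\le\epsilon^2+8m\log|\mathcal E|/K$, and similarly for $A_f$. Optimising over $\epsilon$,
\[
\E A_f=O(K^{-2s_f/(2s_f+k)}),\qquad\E A_g=O(K^{-2s_g/(2s_g+k)}).
\]
The two exponents sum to more than one, so $\E(KA_fA_g)^{1/2}$ decays polynomially. Also $J_K\le8K^{-1/2}$, and $\eta_K\le8(m\E A_f)^{1/2}$ by Proposition~\ref{prop:dep}(i). Take $n$ and $1/b$ to be small powers of $K$ in \eqref{eq:main}.
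\end{proof}

This is the smoothness that the product condition demands of the GCM with minimax-rate regressions on independent data. Here the process need not be stationary, mixing or ergodic.

\begin{thebibliography}{99}\small
\bibitem[Bahadur and Savage(1956)]{bahadur} Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\bibitem[Balakrishnan et al.(2023)]{bala} Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Bick(1995)]{bick} Bick, A. (1995). Quadratic-variation-based dynamic strategies. \emph{Management Sci.} 41, 722--732.
\bibitem[Bolthausen(1982)]{bolthausen} Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 672--688.
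\bibitem[Cao and Leung(2025)]{cao} Cao, J. and M. P. Leung (2025). Neighborhood stability in double/debiased machine learning with dependent data. arXiv:2511.10995.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} Cesa-Bianchi, N. and G. Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\bibitem[Chen et al.(2022)]{chen} Chen, Q., V. Syrgkanis and M. Austern (2022). Debiased machine learning without sample-splitting for stable estimators. \emph{Adv. Neural Inf. Process. Syst.} 35.
\bibitem[Dawid(1984)]{dawid} Dawid, A. P. (1984). Statistical theory: the prequential approach. \emph{J. R. Statist. Soc. A} 147, 278--292.
\bibitem[Fisher(1998)]{fisher} Fisher, L. D. (1998). Self-designing clinical trials. \emph{Statist. Med.} 17, 1551--1562.
\bibitem[Gordin(1969)]{gordin} Gordin, M. I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1174--1176.
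\bibitem[Granger(1969)]{granger} Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. \emph{Econometrica} 37, 424--438.
\bibitem[Hadad et al.(2021)]{hadad} Hadad, V., D. A. Hirshberg, R. Zhan, S. Wager and S. Athey (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{Proc. Natl. Acad. Sci.} 118.
\bibitem[Hall and Heyde(1980)]{hall} Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\bibitem[Hui et al.(2025)]{hui} Hui, Y., C. Liu and X. Song (2025). A deep-learning-based doubly robust test for Granger causality. arXiv:2509.15798.
\bibitem[Jones and Rolls(2011)]{jones} Jones, O. D. and D. A. Rolls (2011). A characterisation of, and hypothesis test for, continuous local martingales. \emph{Electron. Commun. Probab.} 16, 638--651.
\bibitem[Kolmogorov and Tikhomirov(1959)]{kt} Kolmogorov, A. N. and V. M. Tikhomirov (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2), 3--86.
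\bibitem[Lai and Siegmund(1983)]{lai} Lai, T. L. and D. Siegmund (1983). Fixed accuracy estimation of an autoregressive parameter. \emph{Ann. Statist.} 11, 478--485.
\bibitem[Lan et al.(1982)]{lan} Lan, K. K. G., R. Simon and M. Halperin (1982). Stochastically curtailed tests in long-term clinical trials. \emph{Sequential Anal.} 1, 207--219.
\bibitem[Leiner et al.(2026)]{leiner} Leiner, J., A. Bibaut, N. Kallus, A. Ramdas and K. Khamaru (2026). Adaptive inference for functionals of M-estimands. arXiv:2609.39274.
\bibitem[Luedtke and van der Laan(2016)]{luedtke} Luedtke, A. R. and M. J. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44, 713--742.
\bibitem[McLeish(1975)]{mcleish} McLeish, D. L. (1975). A maximal inequality and dependent strong laws. \emph{Ann. Probab.} 3, 829--839.
\bibitem[Quaini(2026)]{quaini} Quaini, A. (2026). Orthogonal inference for machine learning forecasts. arXiv:2611.33187.
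\bibitem[Runge et al.(2019)]{runge} Runge, J., P. Nowack, M. Kretschmer, S. Flaxman and D. Sejdinovic (2019). Detecting and quantifying causal associations in large nonlinear time series datasets. \emph{Sci. Adv.} 5.
\bibitem[Semenova et al.(2023)]{semenova} Semenova, V., M. Goldman, V. Chernozhukov and M. Taddy (2023). Inference on heterogeneous treatment effects in high-dimensional dynamic panels under weak dependence. \emph{Quant. Econ.} 14, 471--510.
\bibitem[Shafer and Vovk(2001)]{shafer} Shafer, G. and V. Vovk (2001). \emph{Probability and Finance: It's Only a Game!} Wiley.
\bibitem[Shah and Peters(2020)]{shahpeters} Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.
\bibitem[Shi and Shah(2026)]{shishah} Shi, J. and R. D. Shah (2026). Conditional independence testing in time series. arXiv:2609.20772.
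\bibitem[Toda and Yamamoto(1995)]{toda} Toda, H. Y. and T. Yamamoto (1995). Statistical inference in vector autoregressions with possibly integrated processes. \emph{J. Econometrics} 66, 225--250.
\bibitem[Waudby-Smith et al.(2023)]{waudby} Waudby-Smith, I., E. H. Kennedy and A. Ramdas (2023). Distribution-uniform anytime-valid sequential inference. arXiv:2311.03343.
\bibitem[Weinberger and Ordentlich(2002)]{weinberger} Weinberger, M. J. and E. Ordentlich (2002). On delayed prediction of individual sequences. \emph{IEEE Trans. Inform. Theory} 48, 1959--1976.
\bibitem[Wieck-Sosa et al.(2025)]{wieck} Wieck-Sosa, M., M. F. C. Haddad and A. Ramdas (2025). The dynamic generalized covariance measure for conditional independence testing with nonstationary time series. arXiv:2504.21647.
\bibitem[Xie et al.(2026)]{xie} Xie, P., Y. Zhang, Y. Yang and X. Shao (2026). Self-normalized conditional independence testing for time series with conditional generators. arXiv:2612.49051.
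\bibitem[Yang and Barron(1999)]{yang} Yang, Y. and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.
\bibitem[Yu et al.(2026)]{yu} Yu, S., Y. Chen, J.-H. Du and G. Li (2026). Semiparametric inference for dynamic causal effects from observational time series. arXiv:2609.27531.
\end{thebibliography}

\end{document}
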